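# Rounding half integral solutions of 2var integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integer programs with nonnegative variables and costs whose constraints have the form $ax+by\le c+dz$, where each $z$ occurs in one constraint only. Let $D\ge1$ bound the coefficients $d$, and let each of the $n$ other variables range over at most $U$ values. Hochbaum obtained a $2DU$-approximation under the hypothesis that a half integral solution has a feasible rounding. With no such hypothesis, we give a randomized $O(\min\{D,U\}\sqrt{\log(nU)})$-approximation for every feasible program, in time polynomial in $U$ and the input length. If $|a|,|b|\le1$ throughout, we obtain the factor $2D+O(\sqrt{\log n})$ in time polynomial in the input length alone.

Under a condition on the signs of the coefficients, recognizable in linear time, a feasible rounding always exists and one minimum cut gives the factor $2\min\{D,U-1\}$. If $ab\le0$ in every constraint the factor is $\min\{D,U\}$. Assuming the Unique Games Conjecture and P $\ne$ NP, these last two factors are best possible for every fixed $D$ and $U$.

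## 1 Introduction

A *2var* constraint is an inequality $ax+by\le c+dz$ in which $z$ belongs to no other constraint. Hochbaum [Hoc98] showed that integer programs over such constraints have half integral relaxations solvable by minimum cut. Her main theorem solves the monotone programs with $D\le1$ exactly. For general programs with nonnegative costs, it states that a feasible rounding of the relaxation, if there is one, is $2DU$-approximate, or $2D$-approximate when $U=2$.

This leaves two questions. What can be guaranteed when there is no feasible rounding? What is the correct factor when there always is one? For the first question, we show that the extra cost of rounding is controlled by one instance of Min 2CNF Deletion. For the second, we determine the exact factor, under the Unique Games Conjecture, for a class of programs that we call *orientable*. It contains all programs without constraints having $a,b>0$, such as generalized vertex cover. It also contains all programs without constraints having $a,b<0$, such as feasible cut.

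**Earlier work and what is new.** Without $z$-variables, Hochbaum and Naor [HN94] solved the monotone case, and Hochbaum, Megiddo, Naor and Tamir [HMNT93] gave a 2-approximation for the general case; see also [BR01]. The closest later result we know is Hochbaum's [Hoc02]. For $d=1$ it uses a network with $O(mU)$ arcs, where $m$ is the number of constraints, and gives the factor 2 when a feasible rounding exists. Substituting a new variable for $dz$ in that result gives the conditional factor $2D$, and the factor $D$ when $ab\le0$ throughout. We regard these two bounds as known. Our contributions, for nonnegative costs, are the following.

- **No rounding hypothesis.** We bound the cost for every feasible program. When there are no $z$-variables the bound is the factor 2 of [HMNT93].
- **A smaller parameter.** We replace $D$ by a number $\kappa\le\min\{D,U-1\}$, keeping $O(mU)$ arcs. However large $D$ is, $\kappa=1$ when $U=2$, and $\kappa\le2$ when $d\le2\max\{|a|,|b|\}$ in every constraint.
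- **A 2-approximation for covering constraints.** Constraints $ax+by+dz\ge c$ with $a,b,d\ge0$, together with any monotone two-variable constraints, admit the factor 2 for all $D$, in time polynomial in $U$ and the input length. For the covering constraints alone, the algorithm of Pritchard and Chakrabarty [PC11] for sparse covering programs gives the factor 3 in polynomial time.
- **Matching lower bounds.** Under the Unique Games Conjecture, it is NP-hard to improve $2\min\{D,U-1\}$ for orientable programs. The proof multiplies the gap for vertex cover [KR08] by Svensson's gap for DAG vertex deletion [Sve13].

### 1.1 The Structure of the Constraints

We write the program as

$$
\text{(IP2)}\qquad
\begin{array}{lll}
\text{Min} & \sum_{j=1}^n w_jx_j+\sum_{i=1}^m e_iz_i\\
\text{subject to} & a_ix_{j_i}+b_ix_{k_i}\le c_i+d_iz_i & i=1,\dots,m\\
& 0\le x_j\le u_j,\quad 0\le z_i\le\gamma_i & x_j,z_i\text{ integer.}
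\end{array}
$$

The constraint data are integers, except that $\gamma_i=\infty$ is allowed. The two $x$-variables of a constraint are distinct, and $a_i$ or $b_i$ may be zero. We assume $e_i\ge0$ and $d_i\ge0$; a $z$-variable with $d_i<0$ can be fixed at its lower bound. A constraint without a $z$-variable has $d_i=\gamma_i=e_i=0$. Positive lower bounds can be shifted to zero, which preserves approximation guarantees for nonnegative costs. We assume $m\ge n$ and put

$$U=1+\max_j u_j\ge2,\qquad D=\max\{1,d_1,\dots,d_m\}.$$

Let $t_i(x)=a_ix_{j_i}+b_ix_{k_i}-c_i$, and write $t_+=\max\{t,0\}$. The vectors $x$ that extend to feasible solutions form the set

$$X=\{x\in\mathbb Z^n:\ 0\le x\le u,\ \ t_i(x)\le d_i\gamma_i\text{ for all }i\}.$$

The best value of $z_i$ is $g_i(x)=\lceil t_i(x)/d_i\rceil_+$, with $g_i=0$ if $d_i=0$. Thus the cost of $x\in X$ is $wx+G(x)$, where $G(x)=\sum_ie_ig_i(x)$.

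**Definition 1.** An IP2 is *sign-monotone* if $a_ib_i\le0$ for all $i$. An *orientation* is a vector $\sigma\in\{-1,1\}^n$ such that no constraint has both $a_i\sigma_{j_i}>0$ and $b_i\sigma_{k_i}>0$. An IP2 with an orientation is *orientable*. A constraint is *$\sigma$-covering* if both products are negative.

Finding an orientation is a 2SAT problem with at most $m$ clauses, as in Lewis's test for renamable Horn formulas [Lew78]. It therefore takes linear time.

**Definition 2.** Put $r_i=1$ if $a_ib_id_i=0$, and otherwise

$$r_i=\min\Big\{d_i,\ \max\Big\{2,\Big\lceil \frac{d_i}{\max\{|a_i|,|b_i|\}}\Big\rceil\Big\}\Big\}.$$

Let $R=\max_ir_i\le D$ and $\kappa=\min\{R,U-1\}$. For an orientation $\sigma$, define $\kappa_\sigma$ in the same way using only the constraints that are not $\sigma$-covering. If there are none, $\kappa_\sigma=1$.

### 1.2 The Main Theorem

For $\rho\ge1$ let

$$\mathrm{OPT}_\rho=\min_{x\in X}\big(wx+\rho\,G(x)\big),\qquad \varphi=\min_{x\in X}G(x).$$

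The optimum is $\mathrm{OPT}=\mathrm{OPT}_1$. If $w\ge0$, then $\mathrm{OPT}_\rho\le\rho\,\mathrm{OPT}$ and $\varphi\le\mathrm{OPT}$. Let $T$ be the time for $O(mU)$ arithmetic operations and one minimum cut in a network with $O(nU+m)$ nodes and $O(mU)$ arcs.

**Theorem 3.** *Consider a feasible IP2. In part 1 the signs of $w$ are arbitrary. In parts 2–4 assume $w\ge0$.*

1. *If the program is sign-monotone, a solution of cost at most $\mathrm{OPT}_{\min\{R,U\}}$ can be found in time $T$.*
2. *In time $T$ one can find integer vectors $0\le x^-\le x^+\le u$ and a half integral vector $\hat z\ge0$ with*
$$\tfrac12w(x^-+x^+)+e\hat z\le\mathrm{OPT}_\kappa .$$
*For every $x^\circ\in X$, the coordinatewise median $x$ of $x^-,x^\circ,x^+$ belongs to $X$ and satisfies $g_i(x)\le\max\{2\hat z_i,g_i(x^\circ)\}$ for all $i$. Its cost is at most $2\,\mathrm{OPT}_\kappa+G(x^\circ)$.*
3. *A randomized algorithm finds, with high probability, a solution of cost at most*
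   - *$2\,\mathrm{OPT}_\kappa+O(\kappa\sqrt{\log(nU)})\,\varphi$, in time polynomial in $U$ and the input length;*
   - *$2\,\mathrm{OPT}_D+O(\sqrt{\log n})\,\varphi$, in time polynomial in the input length, if all $|a_i|,|b_i|\le1$.*
4. *If the program has an orientation $\sigma$, one can find a solution of cost at most*
   - *$2\,\mathrm{OPT}_\kappa$, in time $T$;*
   - *$2\,\mathrm{OPT}_{\kappa_\sigma}$, in time polynomial in $U$ and the input length.*

A *feasible rounding* of the solution in part 2 is an $x\in X$ with $x^-\le x\le x^+$ and $g_i(x)\le2\hat z_i$ for all $i$. Any feasible rounding is $2\kappa$-approximate. Our relaxation differs from that of [Hoc98]: the vector $\hat z$ serves as a budget for the rounding, and we do not require the half integral solution to satisfy the original inequalities.

**Theorem 4.** *Assume the Unique Games Conjecture. Fix integers $D\ge1$ and $U\ge2$, and $\varepsilon>0$. Among feasible programs with nonnegative costs and parameters at most $D$ and $U$, it is NP-hard to approximate*

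1. *the sign-monotone programs within $\min\{D,U\}-\varepsilon$, provided $D\ge2$;*
2. *the orientable programs within $2\min\{D,U-1\}-\varepsilon$;*
3. *all programs within any constant.*

Part 2 is the main new statement. Part 1 is a direct reformulation of [Sve13], and part 3 follows from the known hardness of Min 2CNF Deletion. The conjecture is due to Khot [Kho02]. A proof has been announced in [Ope26]; we keep it as an explicit assumption.

## 2 The Algorithm

The algorithm replaces each $g_i$ by a sum of products of two Boolean literals. The only loss that depends on $d_i$ occurs in this step. Figure 1 gives the outline.

> 1. **Binarize.** Encode $X$ by forbidden products of literals, and replace each $g_i$ by a sum of products lying between $g_i$ and $\kappa g_i$.
> 2. **Cut.** Compute a half integral assignment by a minimum cut.
> 3. **Reduce.** Fix the integral literals. Keep the products in which both literals have value $\frac12$.
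> 4. **Round.** Assign the remaining literals using a feasible solution, an orientation, or an algorithm for Min 2CNF Deletion.

**Fig. 1.** Outline of the algorithm.

### 2.1 Binarizing

As in [HN94], introduce Boolean *threshold variables* $y_{jp}=[x_j\ge p]$ for $1\le p\le u_j$. A *literal* is a Boolean variable, its complement, or one of the constants $0,1$. The complement of $\ell$ is $\bar\ell=1-\ell$. A *term* is a product of two literals. A single literal $\ell$ is regarded as the term $\ell\cdot1$.

Fix a constraint $i$. Put $\xi=x_{j_i}$ if $a_i\ge0$, and $\xi=u_{j_i}-x_{j_i}$ otherwise. Define $\eta$ from $x_{k_i}$ and $b_i$ in the same way. Dropping the index, and exchanging $\xi$ and $\eta$ if necessary, we have

$$t=a\xi+b\eta-c,\qquad a\ge b\ge0,$$

for some integer $c$. The function $g$ is nondecreasing in $\xi$ and $\eta$. An *$i$-term* is a term $[\xi\ge p][\eta\ge q]$. We obtain $i$-terms in two ways.

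First, if $A$ and $B$ are nondecreasing integer-valued functions, then

$$\big(A(\xi)+B(\eta)\big)_+=\sum_{h\in\mathbb Z}[A(\xi)\ge h]\,[B(\eta)\ge1-h]. \tag{1}$$

Indeed, both sides count the integers between $1-B(\eta)$ and $A(\xi)$. Each summand is an $i$-term. As $h$ increases, each of its two literals changes at most $U$ times. Merging the two lists of changes writes (1), in $O(U)$ operations, as a combination of $O(U)$ terms with nonnegative integer coefficients.

Second, let $W$ be an upward closed subset of the grid of pairs $(\xi,\eta)$. It has at most $U$ minimal points $(p,q)$. We call the corresponding $i$-terms the *corners* of $W$. A point lies in $W$ exactly when some corner equals 1 there. If $v_0<v_1<\cdots$ are the values of $g$ on the grid, then

$$g=v_0+\sum_{h\ge1}(v_h-v_{h-1})\,\mathbf 1_{W_h},\qquad W_h=\{g\ge v_h\}, \tag{2}$$

and each $W_h$ is upward closed.

**Lemma 5.** *In $O(U)$ operations one can construct a nonnegative integer combination $H_i$ of $O(U)$ $i$-terms such that $g_i\le H_i\le\min\{r_i,U\}\,g_i$ on the grid.*

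*Proof.* If $d=0$, take $H=0$. If $b=0$, take $H=g$, using (1) with $A=g$ and $B=0$. Now let $a,b,d\ge1$.

Suppose first that $r_i\le U-1$. The functions $t_+$,

$$N=\lceil t/a\rceil_+=\big(\xi+\lceil(b\eta-c)/a\rceil\big)_+\quad\text{and}\quad M=\big(\lfloor a\xi/d\rfloor+\lceil(b\eta-c)/d\rceil\big)_+$$

all have the form (1). They satisfy the following bounds.

- Always $g\le t_+\le d\,g$.
- If $a\le d$, then $g\le N\le\lceil d/a\rceil g$. The second inequality holds because $t\le dg\le a\lceil d/a\rceil g$.
- If $a>d$, then $N\le g$ and $g-1\le M\le g$. Also $N\ge1$ whenever $g\ge1$. Hence $g\le M+N\le2g$.

By Definition 2, one of these choices has factor at most $r_i$.

Suppose next that $r_i\ge U$. We claim that $g$ has at most four values. This is clear if $U=2$. If $U\ge3$, then $\lceil d/a\rceil\ge U$, so $d>a(U-1)$. Thus $t$ varies by at most $(a+b)(U-1)<2d$ over the grid, and $g$ has at most three values. Obtain $H$ from (2) by replacing each $\mathbf 1_{W_h}$ with the sum of the corners of $W_h$. This sum lies between $\mathbf 1_{W_h}$ and $U\cdot\mathbf 1_{W_h}$, and there are $O(U)$ terms in total. □

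**From $U$ to $U-1$.** For parts 2–4 of Theorem 3 we modify the last case of the proof. If $W_h$ has $U$ minimal points, they must be $(p,U-1-p)$ for $0\le p\le U-1$. Two of its corners are then the single literals $\ell=[\xi\ge U-1]$ and $\ell'=[\eta\ge U-1]$. Replace $\ell+\ell'$ in the sum of corners by a new *auxiliary* Boolean variable $s$, and require $\ell\bar s=\ell'\bar s=0$. Every sum of corners now has at most $U-1$ summands. We continue to write $H_i$ for the result.

**The Boolean program.** The *hard terms* are:

- the chain terms $y_{j,p+1}\bar y_{jp}$;
- the corners of each set $\{t_i>d_i\gamma_i\}$;
- the terms $\ell\bar s$ and $\ell'\bar s$ of each auxiliary variable.

An assignment $y$ to all Boolean variables is *admissible* if every hard term vanishes. The objective is

$$\Phi(y)=\sum_jw_j\sum_py_{jp}+\sum_ie_iH_i(y).$$

The construction has two properties.

**(A)** An admissible $y$ encodes a vector $x\in X$, with $x_j=\sum_py_{jp}$ and $g_i(x)\le H_i(y)$.

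**(B)** Every $x\in X$ has an admissible encoding $y(x)$ with $H_i(y(x))\le\min\{r_i,U-1\}\,g_i(x)$.

For (A), admissibility gives $s\ge\max\{\ell,\ell'\}$, so each modified sum of corners is still at least 1 on its set $W_h$. For (B), take $s=\max\{\ell,\ell'\}$, so that the sum vanishes outside $W_h$.

### 2.2 The Network

*Proof of Theorem 3, part 1.* Use Lemma 5 without auxiliary variables. If $w_j<0$, write $w_jy_{jp}=w_j+|w_j|\bar y_{jp}$. Up to a constant, $\Phi$ is now a nonnegative combination of terms.

Since $a_ib_i\le0$, every hard term and every term of $\Phi$ has the form $v(1-v')$, where each of $v,v'$ is a Boolean variable or a constant. Take the variables and constants as nodes, with source 1 and sink 0. Represent $v(1-v')$ by an arc from $v$ to $v'$. Its capacity is the coefficient of the term, or $\infty$ if the term is hard.

Finite cuts correspond to admissible assignments, and their capacities equal $\Phi$ up to the constant. A minimum cut therefore minimizes $wx+\sum_ie_iH_i$ over $X$. The bound follows from Lemma 5. □

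From now on $w\ge0$. A *fractional assignment* $\lambda$ gives each literal a value in $[0,1]$, with $\lambda(1)=1$ and $\lambda(\bar\ell)=1-\lambda(\ell)$. For a term $\pi=\ell\ell'$ put

$$\lambda(\pi)=\big(\lambda(\ell)+\lambda(\ell')-1\big)_+,$$

and extend this linearly to $H_i$ and $\Phi$. Call $\lambda$ admissible if $\lambda(\pi)=0$ for all hard terms. These definitions agree with the earlier ones on 0/1 assignments.

The next lemma is the monotonizing step of [HMNT93, Hoc98], in the form of the implication network of roof duality [BH02].

**Lemma 6.** *An admissible half integral $\lambda$ with $\lambda(\Phi)\le\mathrm{OPT}_\kappa$ can be found in time $T$.*

*Proof.* Take all literals as nodes, with source 1 and sink 0. For a term $\ell\ell'$ with coefficient $\omega$, add arcs $\ell\to\bar\ell'$ and $\ell'\to\bar\ell$ of capacity $\omega/2$. Hard terms have $\omega=\infty$. The true literals of an admissible $y$ form the source set of a cut of capacity $\Phi(y)$. By (B), the minimum capacity is at most $\mathrm{OPT}_\kappa$.

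Let $\chi$ be the indicator of the source set of a minimum cut, and put $\lambda(\ell)=\frac12(\chi(\ell)+1-\chi(\bar\ell))$. This is a half integral assignment, and

$$\lambda(\ell)+\lambda(\ell')-1=\tfrac12\big(\chi(\ell)-\chi(\bar\ell')\big)+\tfrac12\big(\chi(\ell')-\chi(\bar\ell)\big).$$

Hence $\lambda(\ell\ell')$ is at most half the number of arcs of that term in the cut. So $\lambda$ is admissible, and $\lambda(\Phi)$ is at most the capacity of the cut. □

Fix this $\lambda$. By the chain terms, $\lambda(y_{jp})$ is nonincreasing in $p$. Define

$$x_j^-=|\{p:\lambda(y_{jp})=1\}|,\qquad x_j^+=|\{p:\lambda(y_{jp})\ge\tfrac12\}|,\qquad\hat z_i=\lambda(H_i).$$

The vector $\hat z$ is half integral because $H_i$ has integer coefficients. Moreover $\frac12w(x^-+x^+)+e\hat z=\lambda(\Phi)\le\mathrm{OPT}_\kappa$. Since $wx^-\ge0$,

$$wx^++2e\hat z\le2\,\mathrm{OPT}_\kappa. \tag{3}$$

### 2.3 Rounding

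A literal is *undecided* if its value under $\lambda$ is $\frac12$. A term is *open* if both of its literals are undecided. A *completion* is a 0/1 assignment that agrees with $\lambda$ on all literals that are not undecided. Let $O_i$ be the part of $H_i$ consisting of open terms. It contains no auxiliary variable, since the term $s\cdot1$ is not open.

**Lemma 7.** *If all open hard terms vanish at a completion $y$, then $y$ is admissible. The vector $x\in X$ that it encodes satisfies $x^-\le x\le x^+$ and*

$$g_i(x)\le2\hat z_i+O_i(y)\quad\text{for all }i.$$

*Its cost is at most $2\,\mathrm{OPT}_\kappa+\sum_ie_iO_i(y)$.*

*Proof.* Let $\pi$ be a term that is not open, and suppose $\pi(y)=1$. Both literals have $\lambda$-value at least $\frac12$, and one has value 1. Thus $\lambda(\pi)\ge\frac12$. It follows that $\pi(y)\le2\lambda(\pi)$ for every term that is not open.

In particular the remaining hard terms vanish, and $H_i(y)\le2\lambda(H_i)+O_i(y)$. The bounds on $x$ follow from the definition of a completion. Now apply (A) and (3). □

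Rounding toward a feasible solution is the device of [HMNT93]; see also [KN22]. The next lemma bounds its effect on the $z$-variables.

**Lemma 8.** *Let $x^\circ\in X$. Let $y$ be the completion that gives the undecided threshold variables their values at $x^\circ$, and the undecided auxiliary variables the value 1. Then $y$ is admissible and encodes the median $x$ of $x^-,x^\circ,x^+$. For every $i$,*

$$O_i(y)\le\kappa\,g_i(x^\circ)\qquad\text{and}\qquad g_i(x)\le\max\{2\hat z_i,\,g_i(x^\circ)\}.$$

*Proof.* An open hard term with an auxiliary variable has the factor $\bar s$, so it vanishes. Every other open term has the same value at $y$ as at $y(x^\circ)$. Hence Lemma 7 applies, and (B) gives

$$O_i(y)=O_i(y(x^\circ))\le H_i(y(x^\circ))\le\kappa\,g_i(x^\circ).$$

We have $y_{jp}=1$ exactly when $p\le x_j^-$ or $p\le\min\{x_j^\circ,x_j^+\}$. Thus $x$ is the median.

If $O_i(y)=0$, Lemma 7 gives $g_i(x)\le2\hat z_i$. Otherwise some open term $[\xi\ge p][\eta\ge q]$ equals 1 at $x^\circ$. Let $p'=\xi(x^\circ)+1>p$. The literal $[\xi\ge p']$ has $\lambda$-value at most $\frac12$ and is false at $x^\circ$, so it is false in $y$. Therefore $\xi(x)\le\xi(x^\circ)$. Likewise $\eta(x)\le\eta(x^\circ)$, and so $g_i(x)\le g_i(x^\circ)$. □

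Lemma 8 and (3) complete the proof of part 2.

For part 3 we use the algorithm of Agarwal, Charikar, Makarychev and Makarychev [ACMM05] for Min 2CNF Deletion. Given a list of 2-clauses on $N$ variables, it finds in randomized polynomial time an assignment violating at most $\alpha=O(\sqrt{\log N})$ times the minimum number of clauses.

This result extends to weights in $[0,\infty]$, when the optimum is finite, by the usual scaling. Suppose there are $M$ clauses. Let $\omega\ge0$ be least such that the clauses of weight greater than $\omega$ are simultaneously satisfiable. If $\omega=0$, a 2SAT algorithm finds an optimum. Otherwise the optimum lies between $\omega$ and $M\omega$. Truncate the weights at $3\alpha M\omega$, round them up to multiples of $\omega/M$, and repeat each clause accordingly. This at most doubles the optimum. An $\alpha$-approximate assignment then violates no truncated clause, and is $2\alpha$-approximate for the original weights.

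*Proof of Theorem 3, part 3, first bound.* Set the undecided auxiliary variables to 1. At most $nU$ variables remain undecided. For each open term $\ell\ell'$ on these variables, form the clause $\bar\ell\vee\bar\ell'$. Its weight is $\infty$ if the term is hard, and is its coefficient in $\Phi$ otherwise.

A completion of finite weight satisfies the hypothesis of Lemma 7 and has weight $\sum_ie_iO_i(y)$. Lemma 8, applied to an $x^\circ$ with $G(x^\circ)=\varphi$, shows that the minimum weight is at most $\kappa\varphi$. We can therefore find a completion of weight $O(\sqrt{\log(nU)})\,\kappa\varphi$. Lemma 7 gives the bound. □

### 2.4 Unit Coefficients

When $|a_i|,|b_i|\le1$, each $z$-variable contributes at most one weighted clause. The two losses then add rather than multiply.

*Proof of Theorem 3, part 3, second bound.* Consider the integer program

$$\min\{wx+e\zeta:\ t_i(x)\le\zeta_i,\ \ 0\le\zeta_i\le d_i\gamma_i,\ \ 0\le x\le u\}.$$

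Its optimum is at most $\mathrm{OPT}_D$, since $t_i(x)_+\le D\,g_i(x)$ on $X$. All its constraint coefficients belong to $\{-1,0,1\}$. For such a program, [Hoc98, Theorem 3(2)] finds in polynomial time a half integral point $(\hat x,\hat\zeta)$ that satisfies the inequalities and has value at most the integer optimum.

Let $x$ be obtained by rounding each fractional coordinate of $\hat x$ up or down. Then $x\le2\hat x$. Let $\psi$ be either $t_i$ or, for finite $\gamma_i$, the function $t_i-d_i\gamma_i$. The number $\psi(x)$ is an integer and is at most $\psi(\hat x)+1$. Checking the cases $\psi(\hat x)<0$, $\psi(\hat x)=\frac12$ and $\psi(\hat x)\ge1$ shows that

$$\psi(x)_+\le2\,\psi(\hat x)_+\qquad\text{unless }\psi(\hat x)=0\text{ and }\psi(x)=1.$$

When $\psi(\hat x)=0$, the exception occurs exactly when $\psi$ involves two fractional variables and both are rounded in the direction that increases $\psi$. One 2-clause forbids this. Give that clause weight $\infty$ for $\psi=t_i-d_i\gamma_i$, and weight $e_i$ for $\psi=t_i$. A rounding whose violated clauses have finite weight $\Omega$ lies in $X$. As $g_i\le(t_i)_+$, it costs at most $2(w\hat x+e\hat\zeta)+\Omega$.

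Now round every fractional coordinate toward some $x^\circ\in X$. If the clause of $\psi$ is violated, then $\psi(x^\circ)\ge\psi(x)=1$. This is impossible for a clause of infinite weight. For any other clause it implies $g_i(x^\circ)\ge1$. So the minimum weight is at most $\varphi$. The formula has at most $n$ variables, and [ACMM05] gives $\Omega=O(\sqrt{\log n})\,\varphi$. □

## 3 Orientable Programs and Feasible Cuts

Let $\sigma$ be an orientation. The *favoured* literals are $y_{jp}$ when $\sigma_j=1$, $\bar y_{jp}$ when $\sigma_j=-1$, and the auxiliary variables. Their complements are *unfavoured*.

**Lemma 9.** *Every hard term and every term of $\Phi$ contains a literal that is unfavoured or constant. If constraint $i$ is $\sigma$-covering, both literals of every $i$-term are unfavoured or constant.*

*Proof.* For $a_i\ne0$, a nonconstant literal on $x_{j_i}$ in an $i$-term is favoured exactly when $a_i\sigma_{j_i}>0$. The same holds for $x_{k_i}$ and $b_i$. Definition 1 therefore gives both claims for constraints with $a_ib_i\ne0$.

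The terms constructed for a constraint with $a_ib_i=0$ contain a constant, as do the terms $y_{jp}\cdot1$ and $s\cdot1$. A chain term has one favoured and one unfavoured literal. An auxiliary hard term contains $\bar s$. □

*Proof of Theorem 3, part 4.* For the first bound, set all undecided favoured literals to 1. Every open term vanishes by Lemma 9. Lemma 7 shows that the result is a feasible rounding, of cost at most $2\,\mathrm{OPT}_\kappa$.

For the second bound we use a linear program and round it at a common random threshold, a technique studied in [BTV99]. For each $\sigma$-covering constraint, discard $H_i$ and its auxiliary variables. Use instead the decomposition (2), which has at most $U^2$ levels, to define

$$L_i(\lambda)=v_0+\sum_{h\ge1}(v_h-v_{h-1})\max_{\pi\text{ a corner of }W_h}\lambda(\pi).$$

At the encoding of $x\in X$ this equals $g_i(x)$. For the other constraints put $L_i(\lambda)=\lambda(H_i)$. Minimize

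$$\sum_jw_j\sum_p\lambda(y_{jp})+\sum_ie_iL_i(\lambda)$$

over admissible fractional assignments. The objective is a nonnegative combination of maxima of linear functions, so this is a linear program of size polynomial in $U$ and the input length. By (B) its value is at most $\mathrm{OPT}_{\kappa_\sigma}$.

Let $\lambda$ be optimal, and choose $\theta$ uniformly from $(0,\frac12)$. Make a favoured literal $\ell$ true exactly when $\lambda(\ell)\ge\theta$. An unfavoured or constant literal is then true exactly when its value exceeds $1-\theta$. In particular every true literal has value at least $\theta$.

Let $\pi=\ell\ell'$ with $\ell'$ unfavoured or constant. If $\pi$ is true, then

$$1-\lambda(\ell')<\theta\le\lambda(\ell).$$

This interval has length $\lambda(\pi)$, and is empty if $\lambda(\pi)=0$. By Lemma 9 the rounded assignment is therefore always admissible, and each term is true with probability at most $2\lambda(\pi)$. Let $x$ be the vector encoded. We obtain $\mathbb E\,x_j\le2\sum_p\lambda(y_{jp})$. By (A), also $\mathbb E\,g_i(x)\le2L_i(\lambda)$ for each constraint that is not $\sigma$-covering.

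For a $\sigma$-covering constraint, a true corner $\pi$ has both literals of value greater than $1-\theta$. Hence $\lambda(\pi)>1-2\theta$. So $x$ can lie in $W_h$ only if the maximum of $\lambda(\pi)$ over the corners of $W_h$ exceeds $1-2\theta$. Since $1-2\theta$ is uniform on $(0,1)$, the probability of this is at most that maximum. By (2), $\mathbb E\,g_i(x)\le L_i(\lambda)$.

The expected cost is thus at most $2\,\mathrm{OPT}_{\kappa_\sigma}$. Only $O(nU+m)$ assignments arise as $\theta$ varies, and we return the cheapest. □

Taking $\sigma=(1,\dots,1)$ gives the 2-approximation for covering constraints stated in the introduction, since then $\kappa_\sigma=1$.

**Feasible cut with a hop bound.** As an illustration, consider a variant of the feasible cut problem treated in [Hoc98]. We are given a directed graph with nonnegative arc costs, a root $v^*$, commodity sets of nodes, and an integer $L\ge1$. We must delete arcs of minimum cost so that at most one node of each commodity set can be reached from $v^*$ along at most $L$ arcs.

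Use variables $x_v\in\{0,\dots,L+1\}$, binary variables $x'_v$, and binary deletion variables $z_{uv}$. The constraints are

$$x_{v^*}\ge L+1,\qquad x_u-x_v\le1+Lz_{uv},\qquad x_v\le(L+1)x'_v,\qquad x'_p+x'_q\le1,$$

for all arcs $(u,v)$, nodes $v$, and distinct nodes $p,q$ in a common commodity set.

A valid deletion gives a solution by setting $x_v=(L+1-\operatorname{dist}(v^*,v))_+$, with distances taken after the deletion, and $x'_v=[x_v\ge1]$. Conversely, in any solution a node reached along at most $L$ undeleted arcs has $x_v\ge1$, hence $x'_v=1$. The vector $(-1,\dots,-1)$ is an orientation, $D=L$ and $U=L+2$. One minimum cut gives the factor $2L$, whereas $2DU=2L(L+2)$.

## 4 Lower Bounds

For a directed acyclic graph $K$, let $\tau_k(K)$ be the least number of vertices that meet every directed path on $k$ vertices. For a graph $J$, let $\operatorname{vc}(J)$ be the size of a minimum vertex cover. Under the Unique Games Conjecture the following problems are NP-hard, for every fixed $\delta>0$.

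- For fixed $k\ge2$, distinguish $\tau_k(K)\le(\frac1k+\delta)|V(K)|$ from $\tau_k(K)\ge(1-\delta)|V(K)|$ [Sve13, Theorem 1.1].
- Distinguish $\operatorname{vc}(J)\le(\frac12+\delta)|V(J)|$ from $\operatorname{vc}(J)\ge(1-\delta)|V(J)|$ [KR08].
- Approximate Min 2CNF Deletion within any given constant [Kho02, CKKRS06].

We first express $\tau_k$ as an IP2, in the spirit of Svensson's reduction to project scheduling. For each vertex $v$ of $K$, take $p_v,q_v\in\{1,\dots,k\}$ and $z_v\in\{0,1\}$. Impose

$$p_v-q_v\le-1+kz_v\quad\text{for each vertex }v,\qquad q_u\le p_v\quad\text{for each arc }(u,v). \tag{4}$$

**Lemma 10.** *For $k\ge1$, the minimum of $\sum_vz_v$ subject to (4) is $\tau_k(K)$.*

*Proof.* A path on $k$ vertices, all with $z_v=0$, would force $q_v\ge k+1$ at its last vertex. So the vertices with $z_v=1$ meet every such path.

Conversely, let $Z$ meet every such path, and let $z$ be its indicator. Let $p_v-1$ be the largest number of vertices on a path that avoids $Z$ and ends at an in-neighbour of $v$, or 0 if there is no such path. Then $p_v\le k$. For $v\in Z$ put $q_v=1$. For $v\notin Z$ put $q_v=p_v+1$. In the latter case some path on $p_v$ vertices avoids $Z$ and ends at $v$. Hence $q_v\le k$, and $q_v\le p_{v'}$ for every arc $(v,v')$. All of (4) holds. □

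The next gadget lets either of two binary quantities $s,s'$ switch off the cost of (4). It needs only one more value in the range of each variable. Take

$$p_v\in\{0,\dots,k\},\quad q_v\in\{1,\dots,k+1\},\quad f_v\in\{1,\dots,k\},\quad z_v\in\{0,1\}.$$

Let $\Gamma(K;s,s')$ be the following system, for all vertices $v$ and arcs $(u,v)$:

$$
\begin{gathered}
p_v-q_v\le-1+kz_v,\qquad s\le p_v,\qquad q_v+s'\le k+1,\\
(k-1)(q_v-1)\le k(f_v-1),\qquad k(f_u-1)\le(k-1)p_v.
\end{gathered}
$$

These are 2var constraints with $d_i\le k$, and each variable has at most $k+1$ values.

**Lemma 11.** *For $k\ge1$ and $s,s'\in\{0,1\}$, the minimum of $\sum_vz_v$ subject to $\Gamma(K;s,s')$ is $ss'\,\tau_k(K)$.*

*Proof.* If $s=0$, take $(p_v,q_v,f_v,z_v)=(0,1,1,0)$ for all $v$. If $s'=0$, take $(k,k+1,k,0)$.

If $s=s'=1$, then $p_v,q_v,f_v\in\{1,\dots,k\}$. The last two inequalities of the system read

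$$f_v\ge q_v-\frac{q_v-1}{k},\qquad f_u\le p_v+\frac{k-p_v}{k}.$$

Both fractions lie in $[0,1)$. By integrality the inequalities are equivalent to $q_v\le f_v$ and $f_u\le p_v$. Eliminating the variables $f_v$ leaves (4), and Lemma 10 applies. □

*Proof of Theorem 4.* In all programs below, the $z$-variables have cost 1 and the other variables have cost 0.

For part 1 take $k=\min\{D,U\}\ge2$. System (4) is sign-monotone, has $d_i\le k$, and uses $k$ values per variable. Lemma 10 and Svensson's theorem give the claim.

For part 2 take $k=\min\{D,U-1\}$. Given an instance of SAT, apply both the Khot–Regev reduction and Svensson's reduction to it, obtaining $J$ and $K$. If $k=1$, let $K$ be a single vertex instead; then $\tau_1(K)=1$ satisfies both of the bounds on $\tau_k$ stated above.

Introduce a binary variable $s_j$ for each vertex $j$ of $J$, and require $s_j+s_{j'}\ge1$ for each edge $jj'$. Attach to each $j$ its own copy of $\Gamma(K;s_j,1)$. No constraint, written in the form of (IP2), has two positive $x$-coefficients. So $(1,\dots,1)$ is an orientation. By Lemma 11,

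$$\mathrm{OPT}=\operatorname{vc}(J)\,\tau_k(K).$$

If the SAT instance is satisfiable, this is at most $(\frac12+\delta)(\frac1k+\delta)|V(J)||V(K)|$. Otherwise it is at least $(1-\delta)^2|V(J)||V(K)|$. The ratio exceeds $2k-\varepsilon$ for small $\delta$.

For part 3, take a 2CNF formula with a binary variable for each of its variables. Attach a copy of $\Gamma(K;\bar\ell,\bar\ell')$ to each clause $\ell\vee\ell'$. The optimum is $\tau_k(K)$ times the least number of violated clauses. Taking $k=1$ and $K$ a single vertex proves the claim. □

With $k\ge2$, the last construction multiplies any NP-hard gap for Min 2CNF Deletion by $k-\varepsilon$, under the same conjecture. This parallels the product of $\kappa$ and the Min 2CNF Deletion factor in Theorem 3, part 3.

Finally we consider the running time. By [CKL+22], $T$ is at most $(mU)^{1+o(1)}$ times a polynomial in the bit length of the numbers, using randomization. The Strong Exponential Time Hypothesis [IP01] states that there is no $\varepsilon>0$ for which $k$-SAT on $N$ variables is solvable in time $O(2^{(1-\varepsilon)N})$ for every $k$. We take it to include randomized algorithms. It implies that the exponent of $U$ cannot be lowered. The proof below uses the Chinese remainder encoding of [SM73]; NP-hardness of the problem is due to Lagarias [Lag85].

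**Proposition 12.** *Under this hypothesis, for no $\varepsilon>0$ can feasibility of sign-monotone programs without $z$-variables be decided in time $U^{1-\varepsilon}$ times a polynomial in the input length.*

*Proof.* Split the $N$ variables of a $k$-CNF formula into $\lceil N/\beta\rceil$ blocks of size at most $\beta=\lceil2\log_2N\rceil$. For large $N$ we can assign to the blocks distinct primes between $2^\beta$ and $2^{\beta+1}$. Their product $P$ is at most $2^{N+o(N)}$. An integer $x\in[0,P-1]$ assigns to each block the low bits of its residue modulo the prime of that block. Every truth assignment arises in this way.

Whether a clause holds depends only on $x$ modulo $Q$, where $Q=N^{O(k)}$ is the product of the primes of its blocks. For each residue $r\in[0,Q-1]$ that falsifies the clause, introduce a new integer $x'\in[-1,P]$ and require

$$1\le x-r-Qx'\le Q-1.$$

Such an $x'$ exists exactly when $x\not\equiv r\pmod Q$. After shifting the ranges we have a sign-monotone program of length $N^{O(k)}$ with $U\le P+2$. It is feasible exactly when the formula is satisfiable. The supposed algorithm would solve $k$-SAT in time $2^{(1-\varepsilon)N+o(N)}$ for every $k$. □

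## 5 Conclusions

For nonnegative costs, the half integral solution of a feasible 2var program can always be rounded at an extra cost governed by Min 2CNF Deletion. For orientable programs the extra cost is zero. Under the Unique Games Conjecture, the approximation threshold is $2\min\{D,U-1\}$ for orientable programs and $\min\{D,U\}$ for sign-monotone programs.

Several questions remain. We have not shown that the logarithmic factors in Theorem 3 are necessary; any better algorithm for Min 2CNF Deletion would lower them. For orientable programs with $|a_i|,|b_i|\le1$ and large $U$, our bounds leave a gap between $D$ and $2D$, because the gadget of Lemma 11 uses larger coefficients. We also do not know whether the factor $2\kappa_\sigma$ can be obtained by a minimum cut in place of a linear program.
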